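\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{observation}[definition]{Observation}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\RM}{Robust Min-$q$-MSMC}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\title{Approximating Robust Multicovers on Road Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Min-$q$-Multiset Multicover asks for the fewest suppliers of
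capacity~$q$ that can serve every demand vector of a budgeted uncertainty
set. Krumke, Schmidt and Streicher introduced it to station emergency
doctors, and asked for its complexity on the planar-like instances of that
application. We study instances in which a supplier reaches all regions
within a given response time in a network that is planar or excludes a
fixed minor. Travel times, demands and the budget are arbitrary.

We give a constant-factor approximation. Its solutions serve each region
from one fixed location, so adapting the assignment to the scenario saves
only a constant factor. We show that the problem is APX-hard on planar
networks for every~$q$. If the response time may be exceeded by a factor
$1+\eps$, however, we find in polynomial time a solution with at most
$1+\eps$ times the optimal number of suppliers that serves every scenario
in full.

In particular, the problem has a polynomial-time approximation scheme,
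with no relaxation, whenever its bipartite graph excludes a fixed minor.
This holds although testing feasibility is co-NP-complete on trees.
\end{abstract}

\section{Introduction}

An emergency service stations its doctors before it knows where they will
be needed. Krumke, Schmidt and Streicher~\cite{KSS} modeled this decision
as \emph{Robust Min-$q$-Multiset Multicover} (\RM). A bipartite graph
specifies which locations can serve which regions. The number of clients
in each region varies in an interval, and a budget~$\Gamma$ bounds their
total number, cf.~\cite{BS}. Suppliers are placed first, and each of them
is assigned up to $q$ clients once the scenario is known.

The problem is hard in two ways. It contains \emph{Set Cover}, and it is
co-NP-complete to test whether a given placement is feasible~\cite{KSS}.
The graph in the latter reduction is a tree once its region without demand
is deleted. Nevertheless, the instances that were derived in~\cite{KSS}
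from a street map were solved far faster than comparable random ones. The
authors attributed this to their planar-like structure and proposed to
study the complexity of such instances. Note that it is the street network
that is close to planar. The bipartite graph records which regions lie
within the response time of which locations, and it can be dense.

Robust covering with exponentially many scenarios was studied
in~\cite{FJMM,EG}. There, missing resources can be bought after the
scenario is revealed, which is impossible here. A closer model is that of
El Housni, Goyal and Shmoys~\cite{EGS}, who fix all supply in advance and
show that static assignments give an
$O(\log\Gamma/\log\log\Gamma)$-approximation. They charge the total
distance to the clients in the objective. With a hard limit on each
distance, their guarantee does not carry over.

The case of $q=1$ and $0/1$ demands on the closed neighborhoods of a graph
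is the multiset version of \emph{Defensive Domination}~\cite{FP}.
Chaplick, Gutowski and Krawczyk~\cite{CGK} prove that it is
$\Sigma_2^p$-complete, solve it on interval graphs, and also ask about
planar graphs. The approximation results for planar graphs that we know of
concern problems without uncertainty. For capacitated domination there is
a pseudo-polynomial approximation scheme~\cite{KC}, and a polynomial-time
approximation scheme (PTAS) if capacities and demands are
bounded~\cite{Becker}. For uncapacitated covering by balls there is a
scheme that enlarges the radius by a factor $1+\eps$~\cite{FKS}, and there
are constant-factor guarantees for the exact radius~\cite{Balls,BC}. We
know of no constant-factor approximation for \RM\ with unbounded budget,
even if the bipartite graph itself is planar.

In this paper we classify the approximability of \RM\ on networks that
exclude a fixed minor. For the exact response time, a constant factor is
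achievable, and a PTAS is not unless $\mathrm P=\mathrm{NP}$. Any fixed
relative slack in the response time makes a PTAS possible. As a
consequence, we obtain a PTAS in the usual sense for minor-free bipartite
graphs, and one for multiset \emph{Defensive Domination} on minor-free
graphs with the attack size as part of the input.

Neither algorithm solves the separation problem. The constant factor rests
on a structural fact: the regions that see only few suppliers of a
feasible solution have small total demand, even if all of them are at their
upper bounds. The approximation scheme summarizes the exponentially many
constraints by Pareto fronts on a grid of logarithmic side length, of which
there are only polynomially many. It then removes all rounding errors at
once by adding a few suppliers, without finding out which constraints are
violated.

Section~\ref{sec:def} defines road instances, states the results and
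proves the hardness. Section~\ref{sec:districts} gives the constant-factor
approximation. The approximation scheme is developed for instances of
bounded width in Section~\ref{sec:width} and transferred to road networks
in Section~\ref{sec:relaxed}.

\section{Problem definition and classification}
\label{sec:def}

We write $N(S)$ for the set of neighbors of a vertex set~$S$ and
$x(S)=\sum_{i\in S}x_i$. All numbers are encoded in binary. As
in~\cite{KSS}, the integer $q\geq1$ is fixed unless stated otherwise.

\begin{problem}[\RM]\mbox{}\\
\textbf{Instance:} A bipartite graph $G=(I\cup J,E)$ on \emph{locations}
$I$ and \emph{regions} $J$, integers $0\leq a_j\leq b_j$ for $j\in J$, and
an integer $\Gamma\geq a(J)$.

\noindent\textbf{Task:} Find $x\in\Z_{\geq0}^I$ minimizing $x(I)$ such
that, for every integral $\xi$ with $a\leq\xi\leq b$ and
$\xi(J)\leq\Gamma$, the $\xi_j$ clients of each region~$j$ can be
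distributed over $N(j)$ with at most $qx_i$ clients at each location~$i$.
\end{problem}

We denote the optimal value by $\OPT$ and put $u=b-a$ and
$\Delta=\Gamma-a(J)$. By the set formulation of \cite[Section~3]{KSS}, a
vector $x\in\Z_{\geq0}^I$ is feasible if and only if
\begin{equation}\label{eq:hall}
 q\,x(N(S))\;\geq\; d(S):=a(S)+\min\{u(S),\Delta\}
 \qquad\forall S\subseteq J.
\end{equation}
Here $d(S)$ is the largest demand of $S$ in any scenario. The function $d$
is integral, monotone and subadditive, and $q\cdot\OPT\geq d(J)\geq a(J)$.

\begin{assumption}\label{ass}
Every region $j$ satisfies $u_j\leq\Delta$, $b_j\geq1$ and
$N(j)\neq\emptyset$. Otherwise we can lower $b_j$, delete $j$, or report
infeasibility, respectively. In particular, $x(N(j))\geq1$ for every
feasible~$x$.
\end{assumption}

\begin{definition}
A \emph{road instance} is given with an undirected graph $H$ with positive
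edge lengths, called the \emph{network}, and a \emph{response time} $R>0$.
Every location and every region is placed at a vertex of $H$, and
$ij\in E$ if and only if $\dist(i,j)\leq R$, where $\dist$ is the
shortest-path distance in~$H$.
\end{definition}

The instances of \cite[Section~5.2]{KSS} take this form when each region is
represented by one of its street nodes. Throughout, $h\geq3$ is fixed and
$H$ has no $K_h$-minor. For planar networks we can take $h=5$, and a larger
$h$ allows for a bounded number of bridges and tunnels. We assume that $H$
is connected, since its components can be joined in a tree-like fashion by
edges of length~$3R$.

\begin{definition}
A \emph{district solution} partitions $J$ into possibly empty sets
$J_i\subseteq N(i)$, $i\in I$, and places $x_i=\lceil d(J_i)/q\rceil$
suppliers at~$i$.
\end{definition}

A district solution is feasible, since location $i$ can serve $J_i$ on its
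own in every scenario. Our results are the following.

\begin{theorem}\label{thm:const}
There is a constant $c_h$ and a polynomial-time algorithm that computes,
for every road instance on a $K_h$-minor-free network, a district solution
with at most $c_h\cdot\OPT$ suppliers. Here $q$ may be part of the input.
\end{theorem}

\begin{theorem}\label{thm:ptas}
For fixed $h$, $q$ and $\eps>0$ there is a polynomial-time algorithm that,
given a road instance on a $K_h$-minor-free network, computes a vector
$x\in\Z_{\geq 0}^I$ that is feasible for response time $(1+\eps)R$ and
satisfies $x(I)\leq(1+\eps)\OPT$. Here $\OPT$ refers to response time~$R$.
\end{theorem}

\begin{corollary}\label{cor:ptas}
\RM\ has a PTAS on instances whose bipartite graph $G$ is $K_h$-minor-free.
Multiset Defensive Domination has a PTAS on $K_h$-minor-free graphs, with
the attack size as part of the input.
\end{corollary}

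\begin{proof}
With unit lengths, $R=1$ and $\eps<1$, the longer response time creates no
new edges. For the first claim take $H=G$. The second problem is the case
in which every vertex of $H$ carries one location and one region, $q=1$,
$a\equiv0$, $b\equiv1$, and $\Gamma$ is the attack size.
\end{proof}

The next theorem shows that the factor in Theorem~\ref{thm:const} cannot be
made arbitrarily close to one, and that the slack in
Theorem~\ref{thm:ptas} is needed. Part~(b) covers the parameters used for
the emergency doctors in~\cite{KSS}.

\begin{theorem}\label{thm:hard}
There is an $\eps_0>0$ such that approximating \RM\ within a factor
$1+\eps_0$ is NP-hard for road instances on planar networks. This holds
\textup{(a)}~for every fixed $q\geq1$, and \textup{(b)}~for $q=3$ even if
$a\equiv0$, $b\equiv1$ and $\Gamma=|J|$.
\end{theorem}

\begin{proof}
Consider a cubic graph with vertices $V=\{1,\dots,n\}$, edges numbered
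$1,\dots,m$, where $m=3n/2$, and vertex cover number~$\tau$. For some
constant $\kappa>0$ it is NP-hard, given also an integer $k$, to
distinguish $\tau\leq k$ from $\tau\geq k+\kappa n$, see~\cite{CC}. We may
assume that $m/3\leq k\leq n$ and that $n$ is large.

\emph{The bipartite graph.} The locations are the vertices $v\in V$ and two
further locations $f_{ev},t_{ev}$ for each edge $e$ and each end $v$
of~$e$. The regions are $r_0,\dots,r_{2m}$ and two regions
$c_{ev},c'_{ev}$ for each such pair. For an edge $e$ with ends $v,w$, in
either order, let
\begin{gather*}
 N(c_{ev})=\{v,f_{ev}\},\qquad N(c'_{ev})=\{f_{ev},t_{ev}\},\qquad
 N(r_0)=V,\\
 N(r_{2e})=V\cup\{f_{ev},f_{ew}\},\qquad
 N(r_{2e-1})=V\cup\{t_{ev},t_{ew}\}.
\end{gather*}

\emph{The network.} Start with the grid on
$\{0,\dots,n\}\times\{0,\dots,2m\}$ with unit lengths and let $M=n+2m+1$.
For each edge $e$ and end $v$, add a path
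$(v,2e),p_{ev},p'_{ev},p''_{ev},(v,2e-1)$ of four edges of length~$M$. It
can be drawn next to the grid edge between its ends, so the graph stays
planar. Distances within the grid do not change. Assign positions and
numbers $\rho$ as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $v$ & $f_{ev}$ & $t_{ev}$ & $r_y$ & $c_{ev}$ & $c'_{ev}$\\
\midrule
position & $(v,0)$ & $p_{ev}$ & $p''_{ev}$ & $(0,y)$ & $p_{ev}$ & $p'_{ev}$\\
$\rho$ & $M$ & $M+v$ & $M+v$ & $0$ & $2e$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
We check that $i\in N(j)$ if and only if $\dist(i,j)\leq\rho_i+\rho_j$.
\begin{itemize}
\item[-] Region $r_y$ has distance $v+y\leq M$ from $v$, distance
$M+v+|y-2e|$ from $f_{ev}$, and distance $M+v+|y-2e+1|$ from $t_{ev}$.
\item[-] Region $c_{ev}$ has distance $M+2e+|v-v'|$ from $v'\in V$ and
distance $0$ from $f_{ev}$. All other locations are at distance at least
$2M>M+n+2m$.
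\item[-] Region $c'_{ev}$ has distance $M$ from $f_{ev}$ and $t_{ev}$, and
distance at least $2M$ from all other locations.
\end{itemize}
Finally, move each location and each region to a new leaf, attached to its
position by an edge of length $2M-\rho>0$. With $R=4M$ this gives a planar
road instance with the desired graph.

\emph{A lower bound.} Suppose that $x(N(j))\geq1$ for all regions
$j=c_{ev},c'_{ev}$. Let $U_x=\{v\in V: x_v\geq1\}$, and let $\nu$ be the
number of edges not covered by~$U_x$. Then $|U_x|+\nu\geq\tau$. The $2m$
sets $N(c'_{ev})$ are disjoint and avoid $V$, so
\begin{equation}\label{eq:count}
 x(I)\geq 2m+|U_x|\geq 2m+\tau-\nu .
\end{equation}
Moreover, for an uncovered edge $e=vw$, both $f_{ev}$ and $f_{ew}$ hold a
supplier.

\emph{A placement for $\tau\leq k$.} Take a vertex cover $U$ of size
exactly $k$ and write each edge as $e=vw$ with $v\in U$. The
\emph{standard placement} has one supplier at each vertex of $U$ and, for
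each edge, one at $t_{ev}$ and one at $f_{ew}$. Its size is $2m+k$, and
every region $c_{ev},c_{ew},c'_{ev},c'_{ew}$ is adjacent to one of its
suppliers.

\emph{Part (a).} Multiplying $a$, $b$, $\Gamma$ and $q$ by a common factor
preserves~\eqref{eq:hall}, so it suffices to treat $q=1$. Give $r_0$ the
fixed demand $a=b=k$, and every other $r_y$ the fixed demand~$1$. All
remaining regions get $a=0$ and $b=1$, and $\Delta=1$.

If $\tau\leq k$, the standard placement can be matched perfectly to the
$2m+k$ fixed clients. Add a spare supplier at a location in~$V$. If an
additional client appears, an adjacent supplier serves it, and the spare
takes over that supplier's fixed client. Hence $\OPT\leq2m+k+1$.
Conversely, let $x$ be feasible. In the scenario $\xi=a$, the locations
$f_{ev},f_{ew}$ together reach only one client. So each uncovered edge
leaves a supplier idle, and $x(I)\geq2m+k+\nu$. Adding~\eqref{eq:count}
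gives $x(I)\geq2m+k+(\tau-k)/2$.

\emph{Part (b).} Give $r_0$ the demand $3k-m$, each $r_{2e-1}$ the
demand~$2$, and all other regions the demand~$1$. The total is $3(2m+k)$.
Replace each region by as many copies with $a=0$, $b=1$ as its demand, and
let $\Gamma=|J|$. Then feasibility means that all these clients can be
served simultaneously.

If $\tau\leq k$, the standard placement is feasible. For an edge $e=vw$,
location $f_{ew}$ serves $c_{ew}$, $c'_{ew}$ and $r_{2e}$, location
$t_{ev}$ serves $c'_{ev}$ and both clients of $r_{2e-1}$, and $v$ serves
$c_{ev}$. The remaining capacity of $U$ is $3k-m$ and serves~$r_0$.
Conversely, let $x$ be feasible. For an uncovered edge, $f_{ev}$ and
$f_{ew}$ have total capacity at least six but reach only five clients.
Hence $3x(I)\geq3(2m+k)+\nu$, and adding~\eqref{eq:count} gives
$x(I)\geq2m+k+(\tau-k)/4$.

In both parts it is therefore NP-hard to distinguish $\OPT\leq2m+k+1$ from
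$\OPT\geq2m+k+\kappa n/4$. As $2m+k\leq4n$, we can take
$\eps_0=\kappa/17$.
\end{proof}

\section{Solving road instances with fixed districts}
\label{sec:districts}

In this section we prove Theorem~\ref{thm:const}. The following example
shows that the statement depends on the network.

\begin{remark}
Take a $\Gamma$-regular graph of girth greater than~$\Gamma$. Let its
vertices be the locations and its edges the regions, with $q=1$,
$a\equiv0$ and $b\equiv1$. Any set of at most $\Gamma$ edges is a forest,
so $x\equiv1$ is feasible. A district has at most $\Gamma$ regions and thus
needs one supplier per region. Hence every district solution has
$|J|=\Gamma|I|/2$ suppliers.
\end{remark}

Let $X$ be a finite set of \emph{tokens}, each lying at a location. We
move each token to a new leaf of its own, attached by an edge of
length~$1$. This creates no $K_h$-minor, and we keep the name~$H$. At each
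vertex $v$, sort the tokens by their distance to $v$, breaking ties by one
fixed order of~$X$. Let $B_\ell(v)$ consist of the first
$\min\{\ell,|X|\}$ tokens. At a region $j$, the tokens lying in $N(j)$ form
an initial segment of this order. The triangle inequality gives the
following property.
\begin{itemize}
\item[$(*)$] If $v'$ lies on a shortest path from a token $p$ to $v$, then
every token that precedes $p$ at $v'$ also precedes $p$ at~$v$.
\end{itemize}
By $(*)$, the set $\{v: p\in B_\ell(v)\}$ is connected in $H$, and it
contains the leaf of~$p$. Let $F_\ell(X)$ be the intersection graph of
these sets. Thus two tokens are adjacent in $F_\ell(X)$ if some $B_\ell(v)$
contains both. The next lemma combines the standard Voronoi argument,
cf.~\cite{BT,BC}, with the sampling method of Clarkson and Shor~\cite{CS}.

\begin{lemma}\label{lem:sparse}
The graph $F_2(X)$ has no $K_h$-minor. For every $\ell\geq 1$, each
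$Y\subseteq X$ spans $O_h(\ell|Y|)$ edges of $F_\ell(X)$.
\end{lemma}

\begin{proof}
The \emph{cells} $\{v:B_1(v)=\{p\}\}$ partition $H$ into nonempty connected
sets. Suppose $B_2(v)=\{p,p'\}$. By $(*)$, shortest paths from $p$ and $p'$
to $v$ stay within the cells of $p$ and $p'$, so these two cells are
adjacent. Hence $F_2(X)$ is a minor of~$H$.

The graph $F_1(X)$ has no edges, so let $\ell\geq2$. Put each token of $Y$
into $Y'$ independently with probability $1/\ell$. Consider an edge $pp'$
within $Y$, say with $p,p'\in B_\ell(v)$. With probability at least
$\ell^{-2}(1-1/\ell)^{\ell-2}\geq1/(3\ell^2)$ we have
$Y'\cap B_\ell(v)=\{p,p'\}$, and then $pp'$ is an edge of $F_2(Y')$. Being
$K_h$-minor-free, $F_2(Y')$ has $O_h(|Y'|)$ edges, which is
$O_h(|Y|/\ell)$ in expectation. The claim follows.
\end{proof}

We use the following separator theorem of Lee~\cite{Lee}. Its original
proof contains an error, and we refer to Davies, Rz\k{a}\.zewski,
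Spalding-Jamieson and Walczak~\cite{DRSW} for a new proof.

\begin{theorem}[\cite{Lee,DRSW}]\label{thm:lee}
Let $F$ be the intersection graph of a family of connected vertex sets in a
$K_h$-minor-free graph. If $F$ has $m$ edges, then one can delete
$O_h(\sqrt m)$ vertices so that each remaining component has at most
$\frac23|V(F)|$ vertices.
\end{theorem}

From it we derive an analogue of shallow cuttings~\cite{Mat} for networks,
by a recursive division in the manner of~\cite{Fred}. It is essential that
the size bound is linear in~$\ell$.

\begin{lemma}\label{lem:cont}
There is an integer $C=C(h)\geq 1$ with the following property. For all $X$
and $\ell\geq1$ there is a family of subsets of $X$, called
\emph{containers}, such that every $B_\ell(v)$ lies in a container, every
container has at most $C\ell$ tokens, and the sizes of the containers sum
to at most $2|X|$.
\end{lemma}

\begin{proof}
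Let $Y\subseteq X$. By Lemma~\ref{lem:sparse} and Theorem~\ref{thm:lee},
the subgraph of $F_\ell(X)$ induced by $Y$ has a separator $Z$ with
$|Z|\leq c\sqrt{\ell|Y|}$, where $c=c(h)\geq1$. Group the remaining
components into two sides of size at most $\frac23|Y|$ each, and add $Z$ to
both sides to obtain $Y_1$ and~$Y_2$. Every clique in $Y$ lies in $Y_1$ or
in $Y_2$, and
\[
 |Y_1|+|Y_2|\leq\bigl(1+c\sqrt{\ell/|Y|}\bigr)|Y| .
\]
Let $C=\lceil144c^2\rceil$. If $|Y|>C\ell$, then $c\sqrt{\ell/|Y|}<1/12$,
and so $|Y_1|,|Y_2|\leq\frac34|Y|$.

Starting from $X$, split sets in this way until all have size at most
$C\ell$. The resulting sets are the containers. Each $B_\ell(v)$ is a
clique, so it lies in one of them. By induction, their total size is at
most $|X|$ times the largest product of the factors $1+c\sqrt{\ell/|Y|}$
along a branch of the recursion. Reading the branch from its end, this
product is at most
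$\exp\bigl(\frac1{12}\sum_{k\geq0}(3/4)^{k/2}\bigr)<2$.
\end{proof}

Now consider the following linear program. A region is either covered by a
location that is equipped for the whole budget~$\Delta$, or it pays for its
own uncertain demand.
\begin{equation}\label{lp}
\begin{aligned}
 \min\quad&\Bigl(1+\frac{\Delta}{q}\Bigr)\theta(I)
   +\frac1q\sum_{j\in J}u_jz_j\\
 \text{s.t.}\quad&\theta(N(j))+z_j\geq1\qquad\forall j\in J,\\
 &\theta,z\geq0 .
\end{aligned}
\end{equation}
This program is not a relaxation of \RM. On road instances its value is
nevertheless bounded in terms of the optimum.

\begin{lemma}\label{lem:lp}
The optimal value of \eqref{lp} is at most $(C+3)\OPT$.
\end{lemma}

\begin{proof}
Let $x$ be an optimal solution of the instance. Let $\ell$ be the largest
integer with $qC\ell<\Delta$, or $\ell=0$ if $\Delta=0$. Call a region $j$
\emph{light} if $x(N(j))\leq\ell$, and let $J_0$ be the set of light
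regions. We claim that
\begin{equation}\label{eq:light}
 u(J_0)\leq2q\,x(I).
\end{equation}
If $\ell=0$, then $J_0=\emptyset$ by Assumption~\ref{ass}. Otherwise put
$x_i$ tokens at each location $i$ and apply Lemma~\ref{lem:cont}. For a
light region $j$, the tokens in $N(j)$ belong to $B_\ell(j)$ and hence to a
common container. For a container $Y$, let $S_Y$ be the set of regions $j$
for which all tokens in $N(j)$ belong to~$Y$. By~\eqref{eq:hall},
\[
 \min\{u(S_Y),\Delta\}\leq q\,x(N(S_Y))\leq q|Y|\leq qC\ell<\Delta .
\]
So the minimum is $u(S_Y)$, and $u(S_Y)\leq q|Y|$. Summing over the
containers proves~\eqref{eq:light}.

Let $\theta=x/(\ell+1)$ and let $z$ be the indicator vector of~$J_0$. This
pair is feasible for~\eqref{lp}. Since $\Delta/q\leq C(\ell+1)$, its value
is at most $(1+C)x(I)+2x(I)$.
\end{proof}

To round \eqref{lp} we need hitting sets of linear size. Bounds of this
kind for balls are known~\cite{Balls,BC}. The containers give a short
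deterministic proof of the version we need, following the procedure of
Mustafa~\cite{Mus}.

\begin{lemma}\label{lem:net}
There is a constant $C'=C'(h)\geq1$ with the following property. Given
$J'\subseteq J$ and a rational $\theta\geq0$ with $\theta(N(j))\geq1$ for
all $j\in J'$, one can compute in polynomial time a set $D\subseteq I$ with
$|D|\leq C'\theta(I)$ that meets $N(j)$ for all $j\in J'$.
\end{lemma}

\begin{proof}
The family $\{N(j):j\in J\}$ has VC-dimension less than~$h$. Indeed,
putting one token on each of $h$ shattered locations would give
$F_2(X)=K_h$, contrary to Lemma~\ref{lem:sparse}. By the $\eps$-net
theorem~\cite{HW} there is thus a constant $s=s(h)$ such that, for every
probability measure on $I$, some set of at most $s$ locations meets all
sets $N(j)$ of measure at least $1/(2C)$.

We may assume $\theta\leq1$. Let $\ell=|I|$ and put
$\lfloor2\ell\theta_i\rfloor$ tokens at each location~$i$. For $j\in J'$
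the set $N(j)$ carries at least $\ell$ tokens, so it carries all of
$B_\ell(j)$. Start with $D=\emptyset$. While $D$ misses $N(j)$ for some
$j\in J'$, select such a~$j$. Add to $D$ at most $s$ locations that meet
every $N(j')$ carrying at least $\ell/(2C)$ tokens of $B_\ell(j)$. They are
found by enumeration, and they meet $N(j)$ itself.

If $j'$ is selected after $j$, then
$|B_\ell(j)\cap B_\ell(j')|<\ell/(2C)$. Any $2C$ of the selected sets
$B_\ell(j)$ therefore cover at least
$2C\ell-\binom{2C}{2}\frac{\ell}{2C}>C\ell$ tokens, so a container holds
fewer than $2C$ of them. At most $2|X|/\ell\leq4\theta(I)$ containers have
$\ell$ or more tokens. Hence $|D|\leq8Cs\,\theta(I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
The program $\min\{\theta(I):\theta\geq0,\ \theta(N(j))\geq1\ \forall j\}$
has value at most $\OPT$. Lemma~\ref{lem:net} thus yields a set $D_0$ that
meets every $N(j)$ and has size at most $C'\cdot\OPT$. Next, compute an
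optimal solution $(\theta,z)$ of~\eqref{lp} and let
$J_1=\{j:\theta(N(j))\geq1/2\}$. Applying Lemma~\ref{lem:net} to $2\theta$
gives a set $D_1$ with $|D_1|\leq2C'\theta(I)$ that meets $N(j)$ for all
$j\in J_1$.

Assign each region of $J_1$ to a neighbor in $D_1$, and every other region
to a neighbor in~$D_0$. We have $d(J_i)\leq a(J_i)+\Delta$ for $i\in D_1$,
and $d(J_i)\leq a(J_i)+u(J_i)$ for $i\in D_0\setminus D_1$. The number of
suppliers is therefore at most
\[
 |D_0|+\frac{a(J)}q+\Bigl(1+\frac\Delta q\Bigr)|D_1|
 +\frac{u(J\setminus J_1)}q .
\]
Since $z_j>1/2$ outside $J_1$, the last two terms sum to at most $2C'$
times the value of~\eqref{lp}. By Lemma~\ref{lem:lp} we can take
$c_h=C'+1+2C'(C+3)$.
\end{proof}

\section{Solving instances of bounded width}
\label{sec:width}

This section contains the core of the approximation scheme. It does not
refer to a network.

\begin{definition}
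A \emph{layout} of $G$ is a rooted tree $T$ with leaf set $I\cup J$ in which
every inner node has two children. Its \emph{height} is its number of
levels, and $V_t$ denotes the set of leaves in the subtree of a node~$t$. A
\emph{biclique} is a pair of nonempty sets $A\subseteq I$, $B\subseteq J$
with $ij\in E$ for all $i\in A$, $j\in B$. The layout has \emph{width}
$w\geq1$ if each node $t$ comes with at most $w$ bicliques that together
contain all edges with exactly one end in~$V_t$.
\end{definition}

\begin{theorem}\label{thm:width}
Fix $q$, $w$ and $\eps>0$. Given an instance of \RM\ and a layout of width
$w$ and height $\eta$, a feasible solution with at most $(1+\eps)\OPT$
suppliers can be computed in time $2^{O(\eta)}$ times a polynomial in the
input size.
\end{theorem}

We first show that a certain kind of infeasibility is cheap to repair. We
then define a test that accepts all feasible vectors, and accepts only
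vectors whose infeasibility is of this kind. Finally, we optimize over the
accepted vectors.

\subsection{Repairing an almost feasible vector}

Replace each region $j$ with $a_j,u_j>0$ by two regions with the same
neighborhood, one with $(a,u)=(a_j,0)$ and one with $(a,u)=(0,u_j)$. The
feasible vectors do not change, since adding the twin of a region to $S$
can only strengthen~\eqref{eq:hall}. In the layout, the twins become the
children of the old leaf. This preserves the width and adds at most one
level. From now on, $a_j=0$ or $u_j=0$ for every~$j$.

Call a nonempty set $S\subseteq J$ \emph{critical} if $S\cup N(S)$ induces
a connected subgraph of $G$ and $u(S)\leq2d(S)$.

\begin{observation}\label{obs:crit}
A vector that satisfies \eqref{eq:hall} for all critical sets is feasible.
\end{observation}

\begin{proof}
Let $S$ be an inclusion-minimal violated set. By subadditivity of $d$, the
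set $S\cup N(S)$ is connected. If $u(S)>2\Delta$, remove a region $j$ with
$u_j>0$. Since $a_j=0$ and $u_j\leq\Delta$, the value $d(S)$ does not
change, contrary to minimality. Hence
$u(S)\leq2\min\{u(S),\Delta\}\leq2d(S)$, and $S$ is critical.
\end{proof}

For a critical set $S$, let $T_S$ be the node set of the smallest connected
subgraph of $T$ that contains the leaves $S\cup N(S)$.

\begin{lemma}\label{lem:repair}
Let $x\in\Z_{\geq0}^I$, and let $e_t\geq0$, $t\in T$, be rational numbers
such that $q\,x(N(S))+e(T_S)\geq d(S)$ for every critical set~$S$. Then a
feasible solution with at most $x(I)+6w\,e(T)$ suppliers can be computed in
polynomial time.
\end{lemma}

\begin{proof}
For each node $t$, form a set $I_t$ of at most $3w$ locations by picking
one location from each biclique of $t$ and of its children. If $S$ is
critical and $t\in T_S$, then $I_t$ meets $N(S)$. To see this, note that
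for $s=t$ or for a child $s$ of $t$, the set $V_s$ contains some but not
all of $S\cup N(S)$. By connectivity, some edge $ij$ with $j\in S$ has
exactly one end in~$V_s$. It lies in a biclique $(A,B)$ of $s$, and
$A\subseteq N(j)$.

Process $T$ from the leaves upwards. Let $\rho_t$ be $e_t$ plus the sum of
$\rho_s$ over the unmarked children $s$ of $t$, and \emph{mark} $t$ if
$\rho_t\geq1$. For each marked node $t$, add
$\lceil\rho_t\rceil\leq2\rho_t$ suppliers at every location of~$I_t$. Let
$z$ be the vector of added suppliers. Each $e_s$ contributes to at most one
marked node, so $z(I)\leq6w\,e(T)$.

Let $S$ be critical and let $r$ be the top node of~$T_S$. For $s\in T_S$,
the number $e_s$ contributes to the first marked node on the path from $s$
to $r$, and this path lies in~$T_S$. If the path has no marked node, then
$e_s$ contributes to $\rho_r<1$. Hence
\[
 z(N(S))\geq\sum_{t\in T_S\text{ marked}}\rho_t>e(T_S)-1 .
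\]
It follows that $q\,(x+z)(N(S))>d(S)-1$. Both sides are integers, so $x+z$
satisfies \eqref{eq:hall} for~$S$. Observation~\ref{obs:crit} completes the
proof.
\end{proof}

\subsection{An approximate feasibility test}

Fix $x\in\Z_{\geq0}^I$ and extend $x$, $a$ and $u$ by zero to $I\cup J$.
Let $\Lambda\geq8$ be an integer and $M=\Lambda\eta$. For
$Y\subseteq I\cup J$ and $t\in T$ define
\[
 \varphi(Y)=q\,x(Y)-a(Y),\qquad W_t=q\,x(V_t)+a(V_t),\qquad g_t=W_t/M .
\]
Then $|\varphi(Y)|\leq W_t$ for $Y\subseteq V_t$. For $Y=S\cup N(S)$,
constraint~\eqref{eq:hall} reads $\varphi(Y)\geq\min\{u(Y),\Delta\}$. We
will track the pairs $(\varphi(Y),u(Y))$ along the layout, with precision
$g_t$ at node~$t$.

A set $Y\subseteq V_t$ is \emph{closed at $t$} if
$N(Y\cap J)\cap V_t\subseteq Y$. Its \emph{signature} is
\[
 \sigma_t(Y)=\Bigl(N(Y\cap J)\setminus V_t,\;
   N\bigl((I\cap V_t)\setminus Y\bigr)\setminus V_t\Bigr).
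\]
The first component lists the outside locations that $Y$ requires, and the
second lists the outside regions that it excludes. Such neighborhood
classes are standard in dynamic programming, cf.~\cite{BTV}. Each component
is determined by which bicliques of $t$ are met by $Y\cap J$ or by
$(I\cap V_t)\setminus Y$, respectively. So there are at most $4^w$
signatures at~$t$.

Let $t$ have children $t',t''$, and let $Y',Y''$ be closed at $t',t''$. The
union $Y'\cup Y''$ is closed at $t$ if and only if no edge joins $Y'\cap J$
to $(I\cap V_{t''})\setminus Y''$, and likewise with the children
exchanged. This condition is preserved when one of the two sets is replaced
by a closed set with the same signature. It thus depends only on the two
signatures, which we then call \emph{compatible}. The signature of
$Y'\cup Y''$ is obtained by taking unions componentwise and removing~$V_t$.
We denote it by $\sigma_{t'}(Y')\oplus\sigma_{t''}(Y'')$. All signatures of
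closed sets and their compatibility can be computed from the leaves upwards
by storing one representative of each.

One difficulty is that $u(Y)$ can be far larger than~$W_t$, so precision
$g_t$ would leave too many values. In that case, however, adding all
locations of $V_t$ to $Y$ changes $\varphi(Y)$ little compared with~$u(Y)$.
Accordingly, call
\[
 F_t(A)=(I\cap V_t)\cup\{j\in J\cap V_t: N(j)\setminus V_t\subseteq A\}
\]
a \emph{full set} if $A$ is the first component of the signature of a set
closed at~$t$. There are at most $2^w$ full sets at $t$. They are closed at
$t$ and do not depend on~$x$.

A \emph{record} is a triple $(\sigma,\alpha,\beta)$ of a signature and two
numbers. We define sets of records $P^0_t$ and $P_t$ from the leaves
upwards.
\begin{enumerate}
\item If $t$ is a leaf, $P^0_t$ consists of
$(\sigma_t(Y),\varphi(Y),u(Y))$ for the two sets $Y\subseteq V_t$.
Otherwise it consists of
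$(\sigma'\oplus\sigma'',\alpha'+\alpha'',\beta'+\beta'')$ for all
$(\sigma',\alpha',\beta')\in P_{t'}$ and
$(\sigma'',\alpha'',\beta'')\in P_{t''}$ with compatible signatures.
\item Round each $(\sigma,\alpha,\beta)\in P^0_t$ to
\[
 \bigl(\sigma,\ \min\{W_t,\ g_t\lceil\alpha/g_t\rceil\},\
 \min\{\Lambda W_t,\ g_t\lfloor\beta/g_t\rfloor\}\bigr),
\]
or to $(\sigma,0,0)$ if $W_t=0$. Discard a rounded record
$(\sigma,\alpha,\beta)$ if a different rounded record
$(\sigma,\alpha',\beta')$ has $\alpha'\leq\alpha$ and $\beta'\geq\beta$.
\item Let $P_t$ consist of the remaining rounded records and of the records
$(\sigma_t(F),W_t,u(F))$ for all full sets $F$ at~$t$.
\end{enumerate}
We say that $x$ \emph{passes at $t$} if $\alpha\geq\min\{\beta,\Delta\}$
for every $(\sigma,\alpha,\beta)\in P^0_t$ in which the first component of
$\sigma$ is empty. The vector is \emph{accepted} if it passes at all nodes.

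\begin{lemma}\label{lem:complete}
For every $(\sigma,\alpha,\beta)\in P^0_t\cup P_t$ there is a set $Y$,
closed at $t$, with $\sigma_t(Y)=\sigma$, $\alpha\geq\varphi(Y)$ and
$0\leq\beta\leq u(Y)$. Every feasible vector is accepted.
\end{lemma}

\begin{proof}
The first claim follows by induction. It is preserved by the sums in
step~1, and by steps~2 and~3 because $\varphi\leq W_t$ on subsets of~$V_t$.
Now let $x$ be feasible and let the first component of $\sigma$ be empty.
Then $S=Y\cap J$ satisfies $N(S)\subseteq Y$, and so
\[
 \alpha\geq\varphi(Y)\geq q\,x(N(S))-a(S)\geq\min\{u(S),\Delta\}
 \geq\min\{\beta,\Delta\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sound}
If $x$ is accepted, then every critical set $S$ satisfies
\[
 d(S)\leq(1+8/\Lambda)\,q\,x(N(S))+4\,g(T_S).
\]
\end{lemma}

\begin{proof}
Let $Y=S\cup N(S)$ and let $r$ be the top node of~$T_S$. As $|Y|\geq2$, it
is an inner node. Call a proper descendant $t$ of $r$ \emph{overloaded} if
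$u(S\cap V_t)>\Lambda W_t$, and \emph{visible} if no overloaded node lies
strictly between $t$ and~$r$. The sets $V_t$ of the visible overloaded
nodes are disjoint. Obtain $Y^+$ from $Y$ by adding, for each such node,
the full set $F_t(N(S\cap V_t)\setminus V_t)$. This full set contains
$Y\cap V_t$, and each of its regions has all its neighbors in the full set
or in $N(S)$. Hence $N(Y^+\cap J)\subseteq Y^+\subseteq V_r$. In
particular, $Y^+\cap V_t$ is closed at $t$ for every~$t$.

Let $\gamma_t$ be the sum of $g_s$ over the nodes $s\in T_S$ in the subtree
of $t$, including~$t$. We claim that for every visible $t$ there is a
record $(\sigma_t(Y^+\cap V_t),\alpha,\beta)\in P_t$ with
\begin{equation}\label{eq:inv}
 \alpha\leq\varphi(Y\cap V_t)+\gamma_t+\frac{2}{\Lambda}u(S\cap V_t),
 \qquad \beta\geq u(S\cap V_t)-\gamma_t .
\end{equation}
We use induction from the leaves upwards.

If $t$ is overloaded, take the record of the full set $Y^+\cap V_t$ from
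step~3. It has $\beta\geq u(S\cap V_t)$ and
$\alpha=W_t\leq\varphi(Y\cap V_t)+2W_t$, where $W_t<u(S\cap V_t)/\Lambda$.

Suppose that $t$ is not overloaded. If $t$ is a leaf, then
$Y^+\cap V_t=Y\cap V_t$, and $P^0_t$ contains the exact record of this set.
Otherwise both children are visible and their records have compatible
signatures, so $P^0_t$ contains their sum. In both cases $P^0_t$ has a
record with the required signature that satisfies \eqref{eq:inv} with the
term for $s=t$ omitted from~$\gamma_t$. It remains to follow this record
through step~2.
\begin{itemize}
\item[-] If $t\notin T_S$, then $Y\cap V_t=\emptyset$ and $\gamma_t=0$. So
\eqref{eq:inv} says $\alpha\leq0\leq\beta$, which rounding preserves.
\item[-] If $W_t=0$, then $\varphi(Y\cap V_t)=0$, and $u(S\cap V_t)=0$
because $t$ is not overloaded. So $\alpha=\beta=0$
satisfies~\eqref{eq:inv}.
\item[-] Otherwise, rounding to multiples of $g_t$ loses at most $g_t$ in
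each coordinate, which $\gamma_t$ accounts for. The cap $W_t$ only
lowers~$\alpha$, and the cap $\Lambda W_t$ is at least $u(S\cap V_t)$.
\end{itemize}
If the rounded record is discarded, a remaining record that dominates it
also satisfies~\eqref{eq:inv}. This proves the claim.

Both children of $r$ are visible. The sum of their records is a record of
$P^0_r$ with signature $\sigma_r(Y^+)$, whose first component is empty.
Since $x$ passes at $r$,
\[
 \varphi(Y)+g(T_S)+\frac2\Lambda u(S)\geq\min\{u(S),\Delta\}-g(T_S).
\]
With $u(S)\leq2d(S)$ this gives
$(1-4/\Lambda)\,d(S)\leq q\,x(N(S))+2g(T_S)$. The lemma follows because
$(1-4/\Lambda)^{-1}\leq1+8/\Lambda\leq2$ for $\Lambda\geq8$.
\end{proof}

\subsection{Optimizing over the accepted vectors}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Assume $\eps\leq1$ and let $\Lambda=\lceil216\,wq/\eps\rceil$. Put
$U=\lceil d(J)/q\rceil\leq\OPT$ and $\mu=\lceil\eps U/|I|\rceil$. A
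\emph{candidate} is a vector with entries in
$\{0,\mu,2\mu,\dots,\lceil U/\mu\rceil\mu\}$. By \eqref{eq:hall}, no entry
of an optimal solution exceeds~$U$. Rounding its entries up to multiples of
$\mu$ adds at most $(\mu-1)|I|\leq\eps U$ suppliers. By
Lemma~\ref{lem:complete}, there is thus an accepted candidate with at most
$(1+\eps)\OPT$ suppliers.

Define the \emph{state} of a candidate at $t$ as the pair $(x(V_t),P_t)$.
It depends only on the restriction of $x$ to~$V_t$. We count the possible
states. There are $O(|I|^2/\eps)$ values of $x(V_t)$, and each determines
$W_t$, $g_t$ and the records of the full sets. By
Lemma~\ref{lem:complete}, a rounded record has
$\alpha\in g_t\cdot\{-M,\dots,M\}$ and
$\beta\in g_t\cdot\{0,\dots,\Lambda M\}$. Among the remaining rounded
records of one signature, $\beta$ increases strictly with~$\alpha$. These
records are therefore determined by their set of $\alpha$-values and their
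set of $\beta$-values. Hence the number of states at $t$ is at most
\[
 O(|I|^2/\eps)\cdot2^{4^w(\Lambda+4)M}=O(|I|^2/\eps)\cdot2^{O(\eta)} .
\]

At an inner node $t$, the states at the two children determine both the
state at $t$ and whether $x$ passes at~$t$. From the leaves upwards, we can
thus list all states attained by restrictions of candidates that pass at
every node of the subtree, storing one such restriction per state. All
numbers involved are multiples of $1/M$ of polynomial length. At the root
we obtain an accepted candidate $x$ with $x(I)$ minimum, so
$x(I)\leq(1+\eps)\OPT$.

For this $x$, let $e_t=4g_t+8qx_i/\Lambda$ if $t$ is the leaf of a
location~$i$, and $e_t=4g_t$ otherwise. By Lemma~\ref{lem:sound}, these
numbers satisfy the hypothesis of Lemma~\ref{lem:repair}. Let
$W=q\,x(I)+a(J)\leq3q\cdot\OPT$. On each level of $T$ the numbers $W_t$ sum
to at most $W$, and so
\[
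 e(T)\leq\frac{4\eta W}{M}+\frac{8W}{\Lambda}=\frac{12W}{\Lambda}
 \leq\frac{36q}{\Lambda}\OPT .
\]
The repair adds at most $6w\,e(T)\leq\eps\cdot\OPT$ suppliers. We obtain a
feasible solution with at most $(1+2\eps)\OPT$ suppliers, and halving
$\eps$ finishes the proof.
\end{proof}

\section{Solving road instances with a relaxed response time}
\label{sec:relaxed}

We now reduce Theorem~\ref{thm:ptas} to Theorem~\ref{thm:width}. Assume
$\eps\leq1$ and fix $\delta\leq\eps/3$ such that $1/\delta$ is a positive
integer. We use two decomposition results. The first is the shortcut
partition of Chang, Conroy, Le, Milenkovi\'c, Solomon and Than, stated for
cluster diameter~$\delta R$.

\begin{theorem}[{\cite[Theorem~1.2]{CCL}}]\label{thm:shortcut}
There is an integer $L=L(h,\delta)$ such that the vertices of $H$ can be
partitioned in polynomial time into connected \emph{clusters} of diameter
at most $\delta R$ with the following property. Let $Q$ be the graph
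obtained by contracting the clusters. If $\dist(v,v')\leq R$, then the
clusters of $v$ and $v'$ are joined in $Q$ by a path with at most $L$
edges, all of whose clusters meet a shortest $v$-$v'$-path of~$H$.
\end{theorem}

The graph $Q$ is again $K_h$-minor-free. The second result is
Dvo\v{r}\'ak's generalization of Baker's layering~\cite{Baker}. By an
\emph{overlay} of $Q$ we mean a graph $\hat Q$ with a homomorphism
$f\colon\hat Q\to Q$ such that every vertex $v$ of $Q$ has a
\emph{distinguished} preimage $\hat v$ with the following property: every
walk in $Q$ that starts at $v$ and has at most $L$ edges is the image of a
walk in $\hat Q$ that starts at~$\hat v$.

\begin{theorem}[{\cite[Lemma~2.1 and Corollary~5.16]{Dvorak}}]
\label{thm:overlay}
For fixed $h$, $L$ and $\delta$, one can compute in polynomial time a
nonempty list of overlays of a $K_h$-minor-free graph $Q$ whose treewidth
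is bounded by a constant, such that each vertex of $Q$ has at most
$1+\delta$ preimages on average over the list.
\end{theorem}

For each overlay $(\hat Q,f)$ we construct an instance with a graph
$\hat G$. It has the same regions, demand bounds and budget as the given
one. Its locations are the pairs $(i,v)$, where $i\in I$ and $f(v)$ is the
cluster of~$i$. We call $(i,v)$ a \emph{copy} of $i$, and $v$ its
\emph{position}. The position of a region is the distinguished preimage of
its cluster.

By \cite{Bod,BH} we can compute a rooted binary tree decomposition of
$\hat Q$ of logarithmic depth in which all bags have at most $k$ vertices,
for a constant $k=k(h,\delta)$. Order the vertices of $\hat Q$ by
increasing depth of their topmost bags, breaking ties arbitrarily. A vertex
$c$ is a \emph{hub} of a vertex $v$ if there is a walk from $v$ to $c$ with
at most $L$ edges on which $c$ is the earliest vertex. The hubs can be
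found by breadth-first search. This notion is known as weak reachability,
and the following bound is standard, cf.~\cite{GKRSS}.

\begin{observation}\label{obs:hubs}
Every vertex of $\hat Q$ has at most $k^L$ hubs.
\end{observation}

\begin{proof}
Turn every bag into a clique. The earlier neighbors of a vertex lie in its
topmost bag, so there are at most $k-1$ of them and they are pairwise
adjacent. On a path from $v$ to a hub $c$, an inner vertex that is later
than both its neighbors can therefore be skipped. In the end, every step
leads to an earlier vertex. At most $\sum_{i=0}^L(k-1)^i\leq k^L$ such
paths start at~$v$.
\end{proof}

For $c\in V(\hat Q)$ and $m\in\{0,1,\dots,1/\delta\}$ define
\begin{align*}
 A_{c,m}&=\{(i,v): c\text{ is a hub of }v,\
   \dist(i,f(c))\leq(m+1)\delta R\},\\
 B_{c,m}&=\{j\in J: c\text{ is a hub of the position of }j,\
   \dist(j,f(c))\leq(1-m\delta)R\}.
\end{align*}
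Here the distance to the cluster $f(c)$ is the distance in $H$ to its
nearest vertex. Let $\hat G$ be the union of the complete bipartite graphs
between $A_{c,m}$ and~$B_{c,m}$.

\begin{lemma}\label{lem:sandwich}
If a copy of $i$ is adjacent to $j$ in $\hat G$, then
$\dist(i,j)\leq(1+2\delta)R$. If $\dist(i,j)\leq R$, then some copy of $i$
is adjacent to $j$ in~$\hat G$.
\end{lemma}

\begin{proof}
A cluster has diameter at most $\delta R$. So an edge between $A_{c,m}$ and
$B_{c,m}$ gives
$\dist(i,j)\leq(m+1)\delta R+\delta R+(1-m\delta)R=(1+2\delta)R$.

Now let $\dist(i,j)\leq R$. Take the path of Theorem~\ref{thm:shortcut}
from the cluster of $j$ to that of $i$, and lift it to a walk in $\hat Q$
that starts at the position of~$j$. The walk ends at the position $v$ of a
copy of~$i$. Its earliest vertex $c$ is a hub of both ends. The cluster
$f(c)$ meets a shortest $i$-$j$-path, so
$\dist(i,f(c))+\dist(j,f(c))\leq R$. For
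$m=\lfloor\dist(i,f(c))/(\delta R)\rfloor$ we get $(i,v)\in A_{c,m}$ and
$j\in B_{c,m}$.
\end{proof}

\begin{lemma}\label{lem:layout}
A layout of $\hat G$ of logarithmic height and width
$k^{L+1}(1+1/\delta)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Assign each vertex of $\hat G$ to the node of the tree decomposition that
carries the topmost bag of its position. Process the nodes $s$ of the
decomposition from the leaves upwards. Build a balanced binary tree on the
vertices assigned to~$s$. Join it with the trees of the children of $s$ by
at most two new nodes, omitting empty trees. A path from the root to a leaf
passes at most two joining nodes per level of the decomposition and then
enters one balanced tree. So the height is logarithmic.

Let $t$ be a node of the layout that was created for~$s$. Then $V_t$
consists of some vertices assigned to $s$, together with all vertices
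assigned to the subtrees of some children of~$s$. Consider an edge between
$A_{c,m}$ and $B_{c,m}$ with exactly one end in~$V_t$. In the
decomposition, the path between the nodes to which its ends are assigned
contains~$s$. Hence every walk in $\hat Q$ between the positions of its
ends meets the bag of~$s$. In particular, one of the two walks that make
$c$ a hub of these positions contains a vertex $v$ of this bag. The part of
that walk from $v$ onwards shows that $c$ is a hub of~$v$.

We may therefore give $t$ those pairs $(A_{c,m},B_{c,m})$ with nonempty
sides for which $c$ is a hub of a vertex in the bag of~$s$. By
Observation~\ref{obs:hubs} there are at most $k\cdot k^L(1+1/\delta)$ of
them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
For each overlay in the list, apply Theorem~\ref{thm:width} with accuracy
$\delta$ to $\hat G$ and the layout of Lemma~\ref{lem:layout}. The width is
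constant and the height is logarithmic, so this takes polynomial time. Let
$\hat x$ be the smallest solution found, and return
$x_i=\sum_v\hat x_{(i,v)}$.

Let $S\subseteq J$. By Lemma~\ref{lem:sandwich}, every neighbor of $S$ in
$\hat G$ is a copy of a location within distance $(1+2\delta)R$ of~$S$.
Since $\hat x$ satisfies \eqref{eq:hall} in $\hat G$, the vector $x$
satisfies \eqref{eq:hall} for response time $(1+\eps)R$.

Let $x^*$ be optimal for response time~$R$. In each overlay, put $x^*_i$
suppliers at every copy of~$i$. By Lemma~\ref{lem:sandwich}, every
$i\in N(S)$ has a copy adjacent to $S$ in $\hat G$, so this vector is
feasible for~$\hat G$. By Theorem~\ref{thm:overlay}, its average size over
the list is at most $(1+\delta)\OPT$. Hence
$x(I)\leq(1+\delta)^2\OPT\leq(1+\eps)\OPT$.
\end{proof}

\section{Conclusion}

On planar and minor-free road networks, \RM\ can be approximated within a
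constant factor by a solution with fixed districts. It is APX-hard already
on planar networks, but it has an approximation scheme as soon as the
response time may be exceeded by any fixed percentage. If the bipartite
graph itself excludes a minor, no such slack is needed. Both algorithms
are deterministic, and their solutions serve every scenario in full.

We have not optimized the constants. The factor $c_h$ is large, and the
degree of the running time of the scheme grows very quickly with $h$, $q$
and $1/\eps$. The best factor for the exact response time on planar
networks remains open. So do the existence of a scheme with $q$ as part of
the input, and the approximability under the additional local budgets
suggested in~\cite{KSS}.

\begin{thebibliography}{99}\small

\bibitem{Baker} B.~S. Baker. Approximation algorithms for NP-complete
problems on planar graphs. \emph{J. ACM} 41, 1994.

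\bibitem{Becker} A.~Becker. Capacitated dominating set on planar graphs.
arXiv:1604.04664, 2016.

\bibitem{BS} D.~Bertsimas and M.~Sim. The price of robustness.
\emph{Oper. Res.} 52, 2004.

\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding
tree-decompositions of small treewidth. \emph{SIAM J. Comput.} 25, 1996.

\bibitem{BH} H.~L. Bodlaender and T.~Hagerup. Parallel algorithms with
optimal speedup for bounded treewidth. \emph{SIAM J. Comput.} 27, 1998.

\bibitem{Balls} N.~Bousquet, W.~Cames van Batenburg, L.~Esperet, G.~Joret,
W.~Lochet, C.~Muller and F.~Pirot. Packing and covering balls in graphs
excluding a minor. \emph{Combinatorica} 41, 2021.

\bibitem{BT} N.~Bousquet and S.~Thomass\'e. VC-dimension and
Erd\H{o}s--P\'osa property. \emph{Discrete Math.} 338, 2015.

\bibitem{BC} R.~Browne and H.-C. Chang. Single-criteria metric
$r$-dominating set problem via minor-preserving support.
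arXiv:2604.00219, 2026.

\bibitem{BTV} B.-M. Bui-Xuan, J.~A. Telle and M.~Vatshelle. Boolean-width
of graphs. \emph{Theoret. Comput. Sci.} 412, 2011.

\bibitem{CCL} H.-C. Chang, J.~Conroy, H.~Le, L.~Milenkovi\'c, S.~Solomon
and C.~Than. Shortcut partitions in minor-free graphs: Steiner point
removal, distance oracles, tree covers, and more. \emph{SODA}, 2024.
arXiv:2308.00555.

\bibitem{CGK} S.~Chaplick, G.~Gutowski and T.~Krawczyk. A note on the
complexity of defensive domination. arXiv:2504.14390, 2025.

\bibitem{CC} M.~Chleb\'ik and J.~Chleb\'ikov\'a. Complexity of
approximating bounded variants of optimization problems.
\emph{Theoret. Comput. Sci.} 354, 2006.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling
in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.

\bibitem{DRSW} J.~Davies, P.~Rz\k{a}\.zewski, J.~Spalding-Jamieson and
B.~Walczak. Revisiting separators in string graphs, region intersection
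graphs, and induced-minor-free graphs. arXiv:2610.23792, 2026.

\bibitem{Dvorak} Z.~Dvo\v{r}\'ak. Thin graph classes and polynomial-time
approximation schemes. \emph{SODA}, 2018. arXiv:1704.00125.

\bibitem{EG} O.~El Housni and V.~Goyal. On the optimality of affine
policies for budgeted uncertainty sets. \emph{Math. Oper. Res.} 46, 2021.

\bibitem{EGS} O.~El Housni, V.~Goyal and D.~Shmoys. On the power of static
assignment policies for robust facility location problems. \emph{IPCO},
2021. arXiv:2011.04925.

\bibitem{FP} A.~M. Farley and A.~Proskurowski. Defensive domination.
\emph{Congr. Numer.} 168, 2004.

\bibitem{FJMM} U.~Feige, K.~Jain, M.~Mahdian and V.~Mirrokni. Robust
combinatorial optimization with exponential scenarios. \emph{IPCO}, 2007.

\bibitem{FKS} E.~Fox-Epstein, P.~N. Klein and A.~Schild. Embedding planar
graphs into low-treewidth graphs with applications to efficient
approximation schemes for metric problems. \emph{SODA}, 2019.

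\bibitem{Fred} G.~N. Frederickson. Fast algorithms for shortest paths in
planar graphs, with applications. \emph{SIAM J. Comput.} 16, 1987.

\bibitem{GKRSS} M.~Grohe, S.~Kreutzer, R.~Rabinovich, S.~Siebertz and
K.~Stavropoulos. Coloring and covering nowhere dense graphs.
\emph{SIAM J. Discrete Math.} 32, 2018.

\bibitem{HW} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range
queries. \emph{Discrete Comput. Geom.} 2, 1987.

\bibitem{KC} M.-J. Kao and H.-L. Chen. Approximation algorithms for the
capacitated domination problem. arXiv:1004.2839, 2010.

\bibitem{KSS} S.~O. Krumke, E.~Schmidt and M.~Streicher. Robust multicovers
with budgeted uncertainty. \emph{European J. Oper. Res.} 274, 2019.
arXiv:1812.04622.

\bibitem{Lee} J.~R. Lee. Separators in region intersection graphs.
\emph{ITCS}, 2017. arXiv:1608.01612.

\bibitem{Mat} J.~Matou\v{s}ek. Reporting points in halfspaces.
\emph{Comput. Geom.} 2, 1992.

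\bibitem{Mus} N.~H. Mustafa. Computing optimal epsilon-nets is as easy as
finding an unhit set. \emph{ICALP}, 2019.

\end{thebibliography}
\end{document}
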